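# Sharp adaptive estimation of the conditional distribution function given a Gaussian functional covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the integrated risk for estimating a conditional cumulative distribution function that is $\beta$-Hölder in a functional covariate. For every centred Gaussian covariate and every sample size, we determine the minimax risk up to numerical constants, as an explicit function of the covariance eigenvalues. If they are of order $j^{-2a}$, the rate is $(\ln n)^{-2\beta\max\{a,(2a+1)/(2+\beta)\}}$. It has an elbow at $a\beta=1$ and is faster than the rate given by small ball probabilities: for Brownian motion, $(\ln n)^{-\beta}$ becomes $(\ln n)^{-6\beta/(2+\beta)}$. One estimator, which knows neither the smoothness nor the covariance, attains the minimax rate whenever the covariance has rank at least two. For any covariate law, it also satisfies the oracle bound for kernel estimators, with no logarithmic factor in the variance term.

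**MSC 2020 subject classifications:** Primary 62G05; secondary 62C20, 62R10.

**Keywords and phrases:** Adaptive estimation, conditional cumulative distribution function, functional data, Hermite expansion, minimax risk.

## 1. Introduction

When a real response $Y$ is predicted from a curve $X$, one often needs its whole conditional law. Let $X$ take values in a separable Hilbert space $(\mathbb H,\langle\cdot,\cdot\rangle,\|\cdot\|)$. From independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$, we estimate the conditional cumulative distribution function (c.d.f.)
$$F^x(y)=\mathbb P(Y\le y\mid X=x).$$

Kernel estimators of $F$ were studied by Ferraty, Laksaci and Vieu [7]. Chagny and Roche [6, Theorem 2] selected the bandwidth from the data. They bounded the integrated risk over a $\beta$-Hölder class by a multiple of
$$\min_h\Big\{h^{2\beta}+\frac{\ln n}{n\varphi^0(h)}\Big\},\qquad\text{where }\varphi^x(h)=\mathbb P(\|X-x\|\le h). \tag{1}$$
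Their upper and lower bounds for this risk assume that $\varphi^x$ is comparable to $\varphi^0$. For regression, Mas [14] obtained pointwise lower bounds, and Meister [15] obtained minimax rates over classes of designs. With a finite-dimensional covariate, the c.d.f. is estimated at the same rate as a regression function (Pic et al. [16], Kunkel, Trabs and Gneiting [11]).

Another line of work uses polynomial expansions under Gaussian designs: see Bertin and Klutchnikoff [4], Adcock, Griebel and Maier [1, 2], and Bizeul and Klartag [5]. The closest result is that of Liu [13], which sharpens bounds of Adcock, Maier and Parhi [3]. For a known Gaussian or uniform product design with variances of order $j^{-2a}$, Liu shows that Lipschitz maps into a $q$-dimensional Hilbert space have squared minimax risk of order $(\ln n)^{-2a-1}(q\wedge\ln n)$. This does not determine the rate for c.d.f.s, which span an infinite-dimensional space but are constrained by monotonicity.

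We determine that rate for every centred Gaussian covariate, with no condition on the eigenvalues (Theorem 3). We attain it without knowing the smoothness or the covariance, with an estimator that also improves (1) for arbitrary designs (Theorem 2). The main point is that, at accuracy $\delta$, the set of c.d.f.s acts as an output space of dimension $1/\delta$, which is the order of its metric entropy. This produces the elbow. The comparability assumption of [6] turns out to fail for every Gaussian law of infinite rank, and the small ball rates are in general not minimax for the integrated risk.

Weighted Hermite truncations appear in [1, 13]. Our lower bound shares with [13] the idea of correcting a Gaussian random map where its derivative is large. We add a Hermite tail bound governed by the entropy of the range, a localization which makes the expansion sharp for rapidly decreasing eigenvalues, and a multiscale prior on c.d.f.s.

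Section 2 bounds the risk of an estimator with fixed parameters. Section 3 deals with adaptation. Rates and lower bounds are in Section 4. Proofs are in Section 5 and the Appendix.

## 2. Integrated risk of an estimator with fixed parameters

### 2.1. Considered risk

Let $D=[0,1]$, and let $\|\cdot\|_D$ be the norm of $L^2(D)$. Other compact intervals reduce to this one by rescaling. For a Borel set $B\subset\mathbb H$ and an independent copy $X'$ of $X$, the risk is, as in [6],
$$R_B(\widehat F,F)=\mathbb E\big[\|\widehat F^{X'}-F^{X'}\|_D^2\,\mathbf 1_B(X')\big].$$
The choice $B=\mathbb H$ is allowed. We denote by $\mathcal M\subset L^2(D)$ the closed convex set of nondecreasing functions with values in $[0,1]$, and we put $U_i(y)=\mathbf 1_{\{Y_i\le y\}}$. Unless stated otherwise, $C$ denotes a numerical constant which may change from line to line.

### 2.2. Assumptions

For $\beta\in(0,1]$ and $L>0$, let $\mathcal F_\beta(L)$ be the class of conditional c.d.f.s such that
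$$\|F^x-F^{x'}\|_D\le L\|x-x'\|^\beta,\qquad x,x'\in\mathbb H.$$
Our sharp results use one assumption on the covariate.

$H_G$: $X$ is centred Gaussian with covariance operator $\Gamma\ne0$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Gamma$, completed by zeros if needed. Let $(e_j)$ be the eigenvectors, and write $x_j=\langle x,e_j\rangle$. For $h>0$ and integers $q,m\ge1$, define
$$N_0(h,q)=\max_{k\ge0}\prod_{j=1}^k\Big[\frac{\lambda_j}{h^2}\Big(1\wedge\frac qk\Big)\Big]^{1/2},\qquad T(m,q)=\sup_{|J|\le q}\sum_{j\in J}\lambda_j\Big(1\wedge\frac{\ln_+(j/m)}m\Big),$$
where the empty product equals $1$. Then set
$$M(h,q)=\min\{m\ge1:T(m,q)\le h^2\},\qquad N(h,q)=N_0(h,q)\,e^{M(h,q)}. \tag{2}$$
The number $N(h,q)$ replaces $1/\varphi^0(h)$ in (1). Its first factor accounts for the leading eigenvalues and its second for the remaining ones. It is nonincreasing in $h$ and nondecreasing in $q$.

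### 2.3. Upper bound

We build a space $V_\Gamma(h,q)$ of real functions on $\mathbb H$. Put $A=10^4$, $s_k=Ah^2(1\vee k/q)$, and
$$r=\min\Big\{k\ge0:\sum_{j>k}\lambda_j\le h^2\Big\},\quad d=\#\{k\ge1:\lambda_k\ge s_k\},\quad m=(d+1)\vee\lceil M(h,q)/A\rceil.$$
Note that $d\le r$. Let $K_j=\lceil(\lambda_j/s_d)^{1/2}\rceil$ for $j\le d$, and $K_j=1$ for $d<j\le r$. Cut the axis of $\xi_j=x_j/\sqrt{\lambda_j}$ into $K_j$ intervals whose images under $\arctan$ have equal lengths. This partitions $\mathbb R^r$ into boxes $Q=\prod_jI_j$.

For an interval $I$, let $t_I$ be the increasing map sending $\mathcal N(0,1)$ to $\mathcal N(0,1)$ conditioned on $I$. For each box, put
$$\sigma_j^2=\lambda_j(1\wedge2|I_j|)^2,\qquad s_Q=\frac1d\sum_{j\le d}\sigma_j^2,\qquad w_j=\begin{cases}s_Q/\sigma_j^2,&j\le d,\\1+2\ln_+(j/m),&j>d.\end{cases}$$
(If $d=0$, $s_Q$ is not needed.) With $H_k$ the orthonormal Hermite polynomials, $V_\Gamma(h,q)$ is spanned by the functions
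$$\mathbf 1_Q(\xi)\prod_{j\le r}H_{\nu_j}\big(t_{I_j}^{-1}(\xi_j)\big),\qquad Q\text{ a box},\quad\nu\in\mathbb N_0^r,\quad\sum_j\nu_jw_j<m.$$
They are orthogonal in $L^2(\mathbb P_X)$. Denote their normalized versions by $\phi_k$, and set
$$\widetilde F^x_{h,q}=\sum_k\phi_k(x)\,\frac1n\sum_{i=1}^n\phi_k(X_i)U_i.$$

**Theorem 1.** *Under $H_G$, for all $h>0$ and $q\ge1$,*
$$\sup_{F\in\mathcal F_\beta(L)}R_{\mathbb H}(\widetilde F_{h,q},F)\le C\Big(L^2h^{2\beta}+\frac1{q^2}+\frac{N(h,q)}n\Big).$$

Balancing the three terms leads to
$$\psi_n=\sup_{0<\delta\le1}\min\Big\{\delta^2,\frac{N_\delta}n\Big\},\qquad N_\delta=N\big((\delta/L)^{1/\beta},\lceil1/\delta\rceil\big). \tag{3}$$
Taking $\delta=1$ shows that $\psi_n\ge1/n$. So far the estimator requires $\Gamma$, and its tuning requires $\beta$ and $L$.

## 3. Adaptive estimation

### 3.1. Construction of the estimator

Let $n_1=\lceil n/2\rceil$ and $\bar n=n_1+1$. Draw independent positive variables $\chi_1,\dots,\chi_{\bar n}$, independent of the data, with $\bar n\chi_i^2$ chi-square with $\bar n$ degrees of freedom. To predict at $x$, put
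$$(Z_1,\dots,Z_{\bar n})=(X_1,\dots,X_{n_1},x),\qquad\widehat\Gamma=\frac1{\bar n}\sum_iZ_i\otimes Z_i,\qquad\widehat V=V_{\widehat\Gamma}(6h,q).$$
Eigenvectors are chosen as measurable functions of $\widehat\Gamma$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{\bar n}$ onto $\{(v(\chi_iZ_i))_{i\le\bar n}:v\in\widehat V\}$. We define $\widehat F^x_{h,q}$ as the projection onto $\mathcal M$ of
$$\sum_{i\le n_1}\Pi_{\bar n,i}U_i.$$
Including the test point in the design is a known device in least squares prediction; see Forster and Warmuth [8].

We also use the kernel estimator $\widehat F_h^x$, the average of the $U_i$ with $i\le n_1$ and $\|X_i-x\|\le h$. It is zero if there is no such index.

Let $(\widehat F_\iota)$ be the family of all $\widehat F_{2^k,2^l}$ and $\widehat F_{2^k}$, for $k\in\mathbb Z$ and $l\in\mathbb N_0$. Give them probability weights $\pi_\iota$ proportional to $(1+|k|)^{-2}(1+l)^{-2}$ and $(1+|k|)^{-2}$ respectively. We combine them by the progressive mixture rule (see Juditsky, Rigollet and Tsybakov [9] and the references therein). With $\gamma_i(G)=\|G^{X_i}-U_i\|_D^2\mathbf 1_B(X_i)$, define probability weights $\pi^{(t)}$ and the final estimator by
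$$\pi_\iota^{(t)}\propto\pi_\iota\exp\Big(-\frac12\sum_{n_1<i\le t}\gamma_i(\widehat F_\iota)\Big),\qquad\widehat F=\frac1{n-n_1+1}\sum_{t=n_1}^n\sum_\iota\pi^{(t)}_\iota\widehat F_\iota. \tag{4}$$
Averaging $\widehat F$ over the $\chi_i$ removes the randomization without increasing the risk.

### 3.2. Theoretical results

Write $\ell_n=\ln\big(2+\beta^{-1}(\ln n+|\ln L|)\big)$, which is of order $\ln\ln n$.

**Theorem 2.** *Let $n\ge2$, $\beta\in(0,1]$ and $L>0$.*

*(i) For every law of $X$,*
$$\sup_{F\in\mathcal F_\beta(L)}R_B(\widehat F,F)\le C\inf_{h>0}\Big\{L^2h^{2\beta}+\mathbb E\Big[\mathbf 1_B(X)\Big(1\wedge\frac1{n\varphi^X(h)}\Big)\Big]\Big\}+C\frac{\ell_n}n.$$

*(ii) Under $H_G$,*
$$\sup_{F\in\mathcal F_\beta(L)}R_B(\widehat F,F)\le C\Big\{\psi_n+\Big(\frac{L^{2/\beta}\operatorname{tr}\Gamma}n\Big)^{2\beta/(2+\beta)}+\frac{\ell_n}n\Big\}.$$
*If $\Gamma$ has rank at least two, the last two terms are $o(\psi_n)$ as $n\to\infty$.*

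If $\varphi^x\ge c\varphi^0$ on $B$, as assumed in [6], part (i) gives (1) without the factor $\ln n$. It needs no restriction on the bandwidths, and its remainder is of smaller order than (1). This part is a consequence of standard aggregation arguments. Part (ii) is the one that changes the rates.

## 4. Minimax rates

### 4.1. Convergence rates

**Proposition 1.** *Fix $\beta$ and $L$. As $n\to\infty$, $\psi_n$ has the orders given in the last column of Table 1. Moreover,*
$$\sup_{\operatorname{tr}\Gamma\le1}\psi_n\asymp(\ln n)^{-4\beta/(2+\beta)}. \tag{5}$$

**Table 1.** *Rates for the integrated risk under $H_G$.*

| Eigenvalues | Adaptive rate stated in [6] | Order of $\psi_n$ |
|---|---|---|
| $\lambda_j\asymp j^{-2a}$, $a>1/2$ | $(\ln n)^{-\beta(2a-1)}$ | $(\ln n)^{-2\beta\max\{a,\frac{2a+1}{2+\beta}\}}$ |
| $\lambda_j\asymp j^{-s}e^{-2aj}$, $a>0$, $s\in\mathbb R$ | $e^{-2\beta\sqrt{2\ln n}}$ (for $a=s=1$) | $(\ln n)^{-\beta s/2}e^{-2\beta\sqrt{2a\ln n}}$ |
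| finite rank $\gamma$ | $(n/\ln n)^{-2\beta/(2\beta+\gamma)}$ | $n^{-2\beta/(2\beta+\gamma)}$ |

All three Gaussian examples of [6] are improved. By (5), one power of $\ln n$ is attained for all Gaussian covariates, however slowly their eigenvalues decrease.

For $\beta=1$ and polynomial decay, the exponents in [13] are $2a+1$ for real outputs and $2a$ for unrestricted Hilbert outputs. Ours is $\max\{2a,(4a+2)/3\}$. In contrast with finite dimension, the c.d.f. is therefore strictly harder to estimate than a regression function. It is strictly easier than a general Hilbert-valued map exactly when $a<1$.

### 4.2. Lower bounds

**Theorem 3.** *Assume $H_G$ and $b=\mathbb P(X\in B)>0$. For all $n\ge1$, $\beta\in(0,1]$ and $L>0$,*
$$c(b)\,\psi_n\le\inf_{\check F}\sup_{F\in\mathcal F_\beta(L)}R_B(\check F,F)\le C\psi_n.$$
*The infimum is over all estimators, which may use $\Gamma$, $\beta$ and $L$. The constant $c(b)>0$ depends only on $b$.*

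Thus $\widehat F$ is adaptive and minimax optimal for every centred Gaussian covariate of rank at least two.

**Remark 1.** Table 1 does not contradict the integrated lower bound of [6, Theorem 3(ii)], because its hypothesis fails in infinite rank. Let $x^{(k)}=\sum_{j\le k}x_je_j$. Anderson's inequality, applied conditionally on the first $k$ coordinates, gives $\varphi^x\le\varphi^{x^{(k)}}$. The Cameron–Martin formula then yields
$$\limsup_{h\to0}\frac{\varphi^x(h)}{\varphi^0(h)}\le\exp\Big(-\frac12\sum_{j\le k}\frac{x_j^2}{\lambda_j}\Big).$$
The right side tends to $0$ with $k$ for $\mathbb P_X$-almost every $x$. Hence $\varphi^x\ge c\varphi^0$ holds on no set of positive probability, contrary to the comment following Assumption $H_\varphi$ in [6].

## Concluding remarks

- Sharpness is proved for Gaussian covariates. For other laws we only claim Theorem 2(i).
- The gain concerns the integrated risk. The pointwise results of [6] are not affected.
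- The constants, including $A$, were chosen to simplify the proofs and are not calibrated for practice.

## 5. Proofs

### 5.1. Preliminary notation and results

For a nonnegative sequence $v$, let $\|v\|_{(q)}$ be the sum of its $q$ largest terms. We use the Sudakov–Fernique inequality, Kirszbraun's extension theorem, and the following three facts.

**(F1)** For every $q\ge1$, $\mathcal M$ is covered by at most $e^{Cq}$ sets of diameter at most $1/q$ in $L^2(D)$ [19, Theorem 2.7.5].

**(F2)** Let the operator $\mathbf G:\mathbb R^k\to\mathbb H$ have independent $\mathcal N(0,\Sigma)$ columns, with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le k$. Then $\mathbb P(\|\mathbf G\|>3\sqrt k)\le e^{-k/2}$. This follows from Chevet's inequality and Gaussian concentration [12, Chapters 1 and 3].

**(F3)** On $L^2(\mathcal N(0,1))$, the kernel $e^{-u(z-z')^2/2}$ has eigenvalues $(1-\rho)\rho^k$, $k\ge0$, where $\rho\in[0,1)$ solves $\rho/(1-\rho)^2=u$ [18, Section 4.3.1]. In particular $1-\rho\le u^{-1/2}$.

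The next lemma is where monotonicity enters the upper bound. It passes from noise sensitivity to Hermite tails as in Klivans, O'Donnell and Servedio [10], and uses the rotation argument of Maurey and Pisier [17].

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_r>0$ and $|z|_\sigma^2=\sum_j\sigma_j^2z_j^2$. Let $G:\mathbb R^r\to\mathcal M$ satisfy $\|G(z)-G(z')\|_D\le L|z-z'|_\sigma^\beta$, and denote its Hermite coefficients by $G_\nu\in L^2(D)$. For $\theta\in[0,1]^r$, $v_j=\sigma_j^2\theta_j$ and $q\ge1$,*
$$\sum_{\nu:\ \sum_j\nu_j\theta_j\ge1}\|G_\nu\|_D^2\le C\big(q^{-2}+L^2\|v\|_{(q)}^\beta\big).$$

*Proof.* Let $\xi,\zeta$ be independent standard Gaussian vectors, and $\xi_j(t)=\xi_j\cos(t\sqrt{\theta_j})+\zeta_j\sin(t\sqrt{\theta_j})$. Mehler's formula gives
$$\mathbb E\|G(\xi(1))-G(\xi)\|_D^2=2\sum_\nu\Big(1-\prod_j\cos^{\nu_j}\sqrt{\theta_j}\Big)\|G_\nu\|_D^2.$$
Since $0\le\cos\sqrt\theta\le e^{-\theta/2}$ on $[0,1]$, it suffices to bound the left side.

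Let $J$ index the $q\wedge r$ largest $v_j$, so that $v_j\le\bar v:=\|v\|_{(q)}/q$ outside $J$. Let $\tilde\xi(t)$ be the path $\xi(t)$ with the coordinates in $J$ frozen at time $0$. Then $\mathbb E|\xi(1)-\tilde\xi(1)|_\sigma^2\le\|v\|_{(q)}$, and Jensen's inequality gives
$$\mathbb E\|G(\xi(1))-G(\tilde\xi(1))\|_D^2\le L^2\|v\|_{(q)}^\beta.$$

Let $f$ be smooth and $1$-Lipschitz for $|\cdot|_\sigma$. The velocity $\tilde\xi'(t)$ is independent of $\tilde\xi(t)$. So, given $\tilde\xi(t)$, the derivative of $f(\tilde\xi(t))$ is centred Gaussian with variance $\sum_{j\notin J}\theta_j(\partial_jf)^2\le\bar v$. Jensen's inequality in $t$ yields
$$\mathbb E\exp\big(\alpha[f(\tilde\xi(1))-f(\xi)]\big)\le e^{\alpha^2\bar v/2},\qquad\alpha\in\mathbb R. \tag{6}$$
By mollification, (6) holds for every $1$-Lipschitz $f$.

Let $A_i$ be the nonempty preimages under $G$ of the sets in (F1), and let $f_i$ be the $|\cdot|_\sigma$-distance to $A_i$. Choosing $i$ with $z\in A_i$ shows that
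$$\|G(z')-G(z)\|_D\le q^{-1}+L\max_i|f_i(z')-f_i(z)|^\beta.$$
By (6) and the sub-Gaussian maximal inequality, $\mathbb E\max_i|f_i(\tilde\xi(1))-f_i(\xi)|^2\le Cq\bar v=C\|v\|_{(q)}$. A last application of Jensen's inequality concludes. □

The following lemma is proved in the Appendix.

**Lemma 2.** *The map $t_I$ is $(1\wedge2|I|)$-Lipschitz. If $\mathbb R$ is cut into $K$ intervals as in Section 2.3, the interval $I$ containing $z$ satisfies $1\wedge2|I|\le8\pi(1+z^2)/K$.*

### 5.2. Proof of Theorem 1

Write $V=V_\Gamma(h,q)$. Since $\|U_i\|_D\le1$, the variance term of $\widetilde F_{h,q}$ is at most $\dim V/n$. It suffices to prove that, for $F\in\mathcal F_\beta(L)$,
$$\dim V\le e^3N(h,q),\qquad\min_{G\in V\otimes L^2(D)}\mathbb E\|F^X-G(X)\|_D^2\le C(L^2h^{2\beta}+q^{-2}). \tag{7}$$

**Step 1. Dimension.** Each box carries at most $e^m\prod_j(1-e^{-w_j})^{-1}$ indices $\nu$. We have $(1-e^{-w})^{-1}\le1+1/w$, so by the arithmetic-geometric mean inequality the factors with $j\le d$ have product at most $2^d$. For $j>d$,
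$$-\ln(1-e^{-w_j})\le2e^{-w_j}\le1\wedge(m/j)^2,$$
and these terms sum to at most $2m$. The number of boxes is at most
$$2^d\prod_{j\le d}(\lambda_j/s_d)^{1/2}\le(2/\sqrt A)^dN_0.$$
As $m\le d+1+M/A$, we get $\dim V\le e^3(4e^3/\sqrt A)^de^{3M/A}N_0\le e^3N$.

**Step 2. Bias.** Replacing $X$ by its projection on $e_1,\dots,e_r$ changes $F^X$ by at most $L^2h^{2\beta}$ in mean square. On a box $Q$, apply Lemma 1 to
$$G(z)=F^{\sum_{j\le r}\sqrt{\lambda_j}\,t_{I_j}(z_j)e_j},\qquad\theta_j=1\wedge(w_j/m).$$
Its hypothesis holds by Lemma 2, and every omitted index satisfies $\sum_j\nu_j\theta_j\ge1$. By Jensen's inequality, it remains to show that $\mathbb E\|v\|_{(q)}\le Ch^2$, the expectation being over the box containing $X$. We split the coordinates into three groups.

- For $j\le d$, we have $v_j\le s_Q/d$. Lemma 2 gives $\mathbb E\sigma_j^2\le C\lambda_j/K_j^2\le Cs_d$. The expected contribution is at most $Cs_d(q\wedge d)/d\le Ch^2$.
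- For $d<j\le A^2m$, we have $\lambda_j<s_{d+1}\le s_m$ and $w_j\le C$. The contribution is at most $Cs_m(q\wedge A^2m)/m\le Ch^2$.
- For $j>A^2m$, we have $w_j\le5\ln(j/(Am))$. The contribution is at most $5A\,T(Am,q)\le5Ah^2$, because $Am\ge M$ and $T(\cdot,q)$ is nonincreasing.

This proves (7). □

### 5.3. Proof of Theorem 2

#### 5.3.1. Estimators with an empirical covariance

**Lemma 3.** *Under $H_G$, if $h^2\ge q\operatorname{tr}\Gamma/n$, the bound of Theorem 1 holds for $\widehat F_{h,q}$.*

*Proof.* Take $x=X'$ and attach a response to it, with indicator denoted here by $U_{\bar n}$. Write $F_i=F^{Z_i}$. The errors
$$\sum_{j\ne i}\Pi_{ij}U_j-F_i=\sum_{j\ne i}\Pi_{ij}(U_j-F_j)+\Big(\sum_j\Pi_{ij}F_j-F_i\Big)-\Pi_{ii}F_i,\qquad i\le\bar n,$$
have the same law, by exchangeability. Given $(Z_j,\chi_j)_j$, the $U_j-F_j$ are independent, centred and of norm at most $1$. Also $\sum_{i,j}\Pi_{ij}^2=\operatorname{rank}\Pi$, and projecting onto $\mathcal M$ does not increase the error. Hence, for any $G\in\widehat V\otimes L^2(D)$ depending on $\widehat\Gamma$,
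$$R_{\mathbb H}(\widehat F_{h,q},F)\le\frac2{\bar n}\mathbb E\operatorname{rank}\Pi+\frac2{\bar n}\sum_i\mathbb E\|F^{Z_i}-G(\chi_iZ_i)\|_D^2. \tag{8}$$

*Second term.* Given $\widehat\Gamma$, each $\chi_iZ_i$ has law $\mathcal N(0,\widehat\Gamma)$. Indeed, let $\mathbf Z$ be the operator with columns $Z_i$, and let $O$ be an independent Haar orthogonal matrix with columns $O_i$. Then $\mathbf ZO$ has the law of $\mathbf Z$ and yields the same $\widehat\Gamma=\mathbf Z\mathbf Z^*/\bar n$. So $(\widehat\Gamma,\chi_iZ_i)$ has the law of $(\widehat\Gamma,\mathbf Z\chi_iO_i)$, and $\chi_iO_i\sim\mathcal N(0,I/\bar n)$ is independent of $\mathbf Z$.

Take for $G$ the minimizer in (7) for $\widehat\Gamma$ and $6h$. It gives
$$\mathbb E\|F^{\chi_iZ_i}-G(\chi_iZ_i)\|_D^2\le C(L^2h^{2\beta}+q^{-2}).$$
Put $\epsilon=\operatorname{tr}\Gamma/\bar n\le2h^2/q$. Since $\mathbb E(\chi_i-1)^2\le\mathbb E(\chi_i^2-1)^2=2/\bar n$, we have $\mathbb E\|\chi_iZ_i-Z_i\|^2\le4h^2$. So the second term of (8) is at most $C(L^2h^{2\beta}+q^{-2})$.

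*First term.* Apply (F2) to $(\Gamma+\epsilon I)^{-1/2}\mathbf Z$. With probability at least $1-e^{-\bar n/2}$, we have $\widehat\Gamma\preceq9(\Gamma+\epsilon I)$, and thus
$$\widehat\lambda_j\le9\lambda_j+18h^2/q\qquad\text{for all }j.$$
On this event $\widehat T(m,q)\le9T(m,q)+18h^2$, so $\widehat M(6h,q)\le M(h,q)$. Suppose $k\ge1$ attains $\widehat N_0(6h,q)$. The last factor of the product is at least $1$, since otherwise removing it would increase the product. Thus $\widehat\lambda_j\ge36h^2$ for $j\le k$, which forces $\widehat\lambda_j\le18\lambda_j$. It follows that $\widehat N_0(6h,q)\le N_0(h,q)$.

By (7), $\mathbb E\operatorname{rank}\Pi\le e^3N(h,q)+\bar ne^{-\bar n/2}\le CN(h,q)$. □

#### 5.3.2. Main part of the proof

Add a fictitious observation with index $n+1$. The map $u\mapsto e^{-\|u\|_D^2/2}$ is concave on the unit ball, so
$$\gamma_{t+1}\Big(\sum_\iota\pi_\iota^{(t)}\widehat F_\iota\Big)\le-2\ln\sum_\iota\pi_\iota^{(t)}e^{-\gamma_{t+1}(\widehat F_\iota)/2}.$$
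Summed over $t=n_1,\dots,n$, the right side telescopes. For each $\iota$, the sum is at most $\sum_t\gamma_{t+1}(\widehat F_\iota)+2\ln(1/\pi_\iota)$. Subtract $\sum_t\gamma_{t+1}(F)$, take expectations and use convexity of the risk. This gives
$$R_B(\widehat F,F)\le R_B(\widehat F_\iota,F)+\frac{4\ln(1/\pi_\iota)}n. \tag{9}$$
When $n^{-1/2}\le Lh^\beta\le2$ and $q\le\sqrt n$, we have $\ln(1/\pi_\iota)\le C\ell_n$. Note also that $R_B(\widehat F,F)\le1$.

*Proof of (i).* Let $S$ be binomial with parameters $n_1$ and $\varphi^x(h)$. Conditioning on the covariates gives
$$\mathbb E\|\widehat F_h^x-F^x\|_D^2\le L^2h^{2\beta}+\mathbb E\frac1{S\vee1}\le L^2h^{2\beta}+1\wedge\frac4{n\varphi^x(h)}.$$
Values of $h$ with $Lh^\beta>1$ give a trivial bound in (i). Values with $Lh^\beta<n^{-1/2}$ can be increased to equality at a cost $1/n$. Round $h$ up to a power of two and apply (9).

*Proof of (ii).* Let
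$$\delta^2=4\max\big\{\psi_n,(L^{2/\beta}\operatorname{tr}\Gamma/n)^{2\beta/(2+\beta)}\big\}.$$
We may assume $\delta\le1$. Since $\delta^2>\psi_n$, (3) implies $N_\delta/n\le\psi_n$. Choose powers of two with $1\le h/(\delta/L)^{1/\beta}<2$ and $1/2<q\delta\le1$. Then $N(h,q)\le N_\delta$ and
$$h^2/q\ge\delta^{(2+\beta)/\beta}L^{-2/\beta}\ge\operatorname{tr}\Gamma/n.$$
Lemma 3 and (9) give the bound.

Finally, if $\lambda_2>0$, then $N(h,q)\ge\sqrt{\lambda_1\lambda_2}/(2h^2)$. So $\psi_n$ is at least of order $n^{-2\beta/(2+2\beta)}$, which dominates both remainders. □

### 5.4. Proof of Theorem 3

The upper bound is trivial if $\psi_n>1/4$. Otherwise, take $\delta=2\sqrt{\psi_n}$, so that $N_\delta/n\le\psi_n$, and apply Theorem 1.

For the lower bound, fix $\delta\in(0,1]$ and put
$$h=(\delta/L)^{1/\beta},\qquad q=\lceil1/\delta\rceil,\qquad N=N(h,q),\qquad\varepsilon^2=\delta^2\wedge(N/n).$$
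We build a prior on $\mathcal F_\beta(L)$ with Bayes risk at least $c\varepsilon^2$. In the rest of this section, constants may depend on $b$, and on nothing else.

Let $u$ be a nonnegative sequence with finite support contained in $\{j:\lambda_j>0\}$. Consider the kernel
$$k_u(x,x')=\exp\Big(-\frac12\sum_{j\in\operatorname{supp}u}u_j(x_j-x'_j)^2/\lambda_j\Big).$$
By (F3), its eigenvalues on $L^2(\mathbb P_X)$ are $p_\nu=\prod_j(1-\rho_j)\rho_j^{\nu_j}$, and they form a probability distribution. Call $u$ *$R$-diffuse* if
$$\sum_{\nu:\ p_\nu>1/R}p_\nu\le b/2.$$
The zero sequence is $1$-diffuse. By (F3), adding a new coordinate $j$ to the support turns an $R$-diffuse sequence into an $R\sqrt{u_j}$-diffuse one.

#### 5.4.1. Random Lipschitz maps

**Lemma 4.** *Let $q'\ge1$ be an integer. Let $u_j=\tau_jc_j\lambda_j$ be $R$-diffuse, with $c_j\ge0$, $0\le\tau_j\le1$ and $\sum_j\tau_j\le2q'$. Let $g$ consist of $q'$ independent centred Gaussian fields with covariance $k_u$. There is a map $f:\mathbb H\to[-1,1]^{q'}$, depending measurably on $g$, with the following properties.*

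*(a) For all $x,x'$, $\ |f(x)-f(x')|^2\le Cq'\sum_jc_j(x_j-x'_j)^2$.*

*(b) Let $W$ be a random element such that $\mathrm{KL}(\mathbb P_{g,W},\mathbb P_g\otimes\mathbb Q)\le b^2q'R/288$ for some probability $\mathbb Q$. Then every $\hat f$ based on $W$ satisfies $\mathbb E\int_B|\hat f-f|^2d\mathbb P_X\ge b^2q'/144$.*

*Proof.* Use the coordinates $z_j=\sqrt{c_j}x_j$, $j\in\operatorname{supp}u$, and write $[z]^2=\sum_j\tau_jz_j^2$. Each component of $g$ is smooth and stationary, with covariance $e^{-[z-z']^2/2}$. Hence
$$\mathbb E(\partial_vg_1)^2=[v]^2,\qquad\mathbb E(\partial_v\partial_{v'}g_1)^2\le3[v]^2[v']^2.$$
Consider the process $\langle w,Dg(z)v\rangle$, with $w,v,z$ in Euclidean unit balls. Its increments have $L^2$ norm at most $|w-w'|+[v-v']+\sqrt3[z-z']$. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{|z|\le1}\|Dg(z)\|\le\sqrt5\big(\sqrt{q'}+2\sqrt{2q'}\big)\le9\sqrt{q'}.$$

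Put $K=(36/b)^2$ and $\mathcal G=\{z:\sup_{|z'-z|\le1}\|Dg(z')\|\le K\sqrt{q'}\}$. By stationarity, $\mathbb P(z\notin\mathcal G)\le9/K$ for every $z$. Let $\bar g$ be $g$ with each component clipped to $[-1,1]$. It is $K\sqrt{q'}$-Lipschitz on $\mathcal G$: use the derivative bound at distances at most $1$, and boundedness otherwise. By Kirszbraun's theorem and clipping, $\bar g$ agrees on $\mathcal G$ with a globally $K\sqrt{q'}$-Lipschitz map into the cube.

Such maps form a compact convex subset of $L^2(\mathbb P_X;\mathbb R^{q'})$. Let $f$ be the projection of $\bar g$ onto this set. It is measurable in $g$, satisfies (a), and
$$\mathbb E\int|f-\bar g|^2d\mathbb P_X\le36q'/K=b^2q'/36. \tag{10}$$

To prove (b), let $\langle\cdot,\cdot\rangle_B$ be the scalar product of $L^2(B,\mathbb P_X;\mathbb R^{q'})$. Let $g^\circ$ be the part of the Karhunen–Loève expansion of $g$ with eigenvalues $p_\nu\le1/R$. It is independent of $g-g^\circ$, and $\mathbb E|g(x)|^2=q'$. Diffuseness therefore gives
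$$bq'/2\le\mathbb E\|g^\circ\|_B^2\le q'.$$
Gaussian integration by parts at each $x$ yields
$$\mathbb E\langle\bar g,g^\circ\rangle_B=\mathbb P(|\mathcal N(0,1)|\le1)\,\mathbb E\|g^\circ\|_B^2\ge bq'/3.$$
With (10), we obtain $\mathbb E\langle f,g^\circ\rangle_B\ge bq'/6$.

We may assume that $\hat f$ takes values in the cube. Under $\mathbb P_g\otimes\mathbb Q$ and given $W$, the variable $\langle\hat f,g^\circ\rangle_B$ is centred Gaussian with variance at most $q'/R$. The Donsker–Varadhan inequality gives, under the true law,
$$\mathbb E\langle\hat f,g^\circ\rangle_B\le\sqrt{2\,\mathrm{KL}\cdot q'/R}\le bq'/12.$$
Thus $\mathbb E\langle f-\hat f,g^\circ\rangle_B\ge bq'/12$, and the Cauchy–Schwarz inequality gives (b). □

#### 5.4.2. Choice of the scales

**Lemma 5.** *There are a finite set $\Lambda\subset\mathbb N_0$ and, for $l\in\Lambda$, numbers $a_l>0$, integers $q_l\ge1$ and finitely supported sequences $u_j^l=\tau_j^lc_j^l\lambda_j$ with $c^l_j\ge0$, such that:*

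*(a) $\sum_la_l=1$, $\ \sum_lq_l\le2q$, and $\sum_la_lc_j^l\le C/h^2$ for every $j$;*

*(b) $0\le\tau_j^l\le1$ and $\sum_j\tau_j^l\le2q_l$;*

*(c) $u^l$ is $R_l$-diffuse, where $R_l=2^lq_lN/e$.*

*Proof.* Let $k$ attain $N_0=N_0(h,q)$. In this proof put $m=M(h,q)-1$, so that $N/e=N_0e^m$. Unspecified entries are zero.

*Case $m\le2k$.* Take $\Lambda=\{0\}$, $a_0=1$ and $q_0=1\vee(q\wedge k)$. For $j\le k$, take $\tau_j^0=1\wedge q/k$ and $c_j^0=e^6/h^2$. Then $u^0$ is $e^{3k}N_0$-diffuse, and $e^{3k}\ge q_0e^m$.

*Case $m>2k$.* Here $m\ge1$ and $T(m,q)>h^2$. Put $\omega_l=1\wedge(l+1)/m$. Group the indices in the definition of $T$ into the blocks $(2^lm,2^{l+1}m]$. We obtain integers $0\le q_l\le2^lm$ with $\sum_lq_l\le q$ and
$$S:=\sum_lq_l\lambda_{2^lm}\omega_l>h^2.$$
Moving units towards the blocks with larger $\lambda_{2^lm}\omega_l$, we may assume that at most one $q_l$ lies strictly between $0$ and $2^lm$. Raise that one to $q\wedge m$ if it is smaller. Neither operation decreases $S$. Let $\Lambda$ index the nonzero terms of $S$, and put $a_l=q_l\lambda_{2^lm}\omega_l/S$. Now $\sum_lq_l\le2q$, and $q\wedge m\le q_l\le2^lm$ on $\Lambda$.

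The sets $J_l=\{j:2^{l-1}m<j\le2^lm\}$ are disjoint from each other and from $\{1,\dots,k\}$. They satisfy $2^{l-1}m\le|J_l|\le2^lm$. We claim that there is
$$\bar u_l\le\frac C{2^lm\,\omega_l}\quad\text{such that }\bar u_l\mathbf 1_{J_l}\text{ is }e^{2(l+m)}\text{-diffuse}. \tag{11}$$
Let $\kappa=16/b$, and choose $l_0\ge0$ such that $2^{l-1}\ge\kappa e^{(l+1)/2}$ for $l>l_0$.

For $l\le l_0$, take $\bar u_l=e^8$. Then (11) holds, because $4|J_l|\ge2(l+m)$ and $2^lm\omega_l\le2^{l_0}(l_0+1)$.

For $l>l_0$, take $\rho=\kappa/(\omega_l|J_l|)\le e^{-(l+1)/2}$ and $\bar u_l=\rho/(1-\rho)^2\le4\rho$. Under the law $(p_\nu)$, the number $Z$ of nonzero $\nu_j$ is binomial with mean $\kappa/\omega_l$. By Chebyshev's inequality, $Z\ge8/\omega_l$ with probability at least $1-b/4$. On this event,
$$p_\nu\le\rho^Z\le e^{-4(l+1)/\omega_l}=e^{-4\max(m,l+1)}\le e^{-2(l+m)}.$$
This proves (11).

Now define
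$$(\tau_j^l,c_j^l)=\Big(1\wedge\frac qk,\ \frac1{h^2}\Big)\ \text{ for }j\le k,\qquad(\tau_j^l,c_j^l)=\Big(\frac{q_l}{2^lm},\ \frac{2^lm\,\bar u_l}{q_l\lambda_j}\Big)\ \text{ for }j\in J_l.$$
On $J_l$, we have $c_j^l\le C/(a_lS)\le C/(a_lh^2)$, which gives (a). Next, $\sum_j\tau_j^l\le(q\wedge k)+q_l\le2q_l$, which gives (b). Finally, $u^l$ is $N_0e^{2(l+m)}$-diffuse, and $e^{2(l+m)}\ge4^lme^m\ge2^lq_le^m$. □

#### 5.4.3. Construction of the prior and conclusion

Take independent pairs $(g_l,f_l)_{l\in\Lambda}$ from Lemma 4, with the parameters of Lemma 5. Choose disjoint open intervals $D_l\subset D$ of lengths
$$\alpha_l=\tfrac15\big(a_l+q_l/q+2^{-l}\big),$$
which sum to at most $1$. Cut $D_l$ into $q_l$ equal intervals $D_{l,i}$, and let $\Psi_{l,i}(y)=\operatorname{dist}(y,D_{l,i}^c)$. These tent functions are orthogonal, and $\|\Psi_{l,i}\|_D^2=(\alpha_l/q_l)^3/12$. For a small constant $c_*>0$, set
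$$F^x(y)=y+\sum_l\eta_l\sum_{i\le q_l}f_{l,i}(x)\Psi_{l,i}(y),\quad y\in D,\qquad\eta_l^2=c_*\varepsilon^2\frac{a_lq_l^2}{\alpha_l^3}.$$

*Membership in $\mathcal F_\beta(L)$.* We have $\eta_l^2\le125c_*\varepsilon^2q^2\le500c_*$. For $c_*\le1/500$, $F^x$ is therefore the c.d.f. of a law on $D$. By Lemmas 4(a) and 5(a),
$$\|F^x-F^{x'}\|_D^2=\frac{c_*\varepsilon^2}{12}\sum_l\frac{a_l}{q_l}|f_l(x)-f_l(x')|^2\le Cc_*\delta^2\Big(1\wedge\frac{\|x-x'\|^2}{h^2}\Big).$$
As $\delta=Lh^\beta$, this is at most $L^2\|x-x'\|^{2\beta}$ when $Cc_*\le1$.

*Kullback divergence.* Fix $l$. Let $W$ consist of the sample and the fields $g_{l'}$, $l'\ne l$. Let $\mathbb Q$ be the law of $W$ when $f_l$ is replaced by $0$. The two conditional densities of $Y$ differ only on $D_l$. There, one equals $1$, and the other has the same integral and differs from $1$ by at most $\eta_l$. Bounding the Kullback divergence by the chi-square divergence gives
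$$\mathrm{KL}(\mathbb P_{g_l,W},\mathbb P_{g_l}\otimes\mathbb Q)\le n\eta_l^2\alpha_l\le25c_*n\varepsilon^22^lq_l^2\le25e\,c_*q_lR_l.$$
So Lemma 4(b) applies if $c_*$ is small enough.

*Bayes risk.* Given an estimator $\check F$, let $\hat f_{l,i}(x)$ be the coefficient of $\eta_l\Psi_{l,i}$ in the orthogonal projection of $y\mapsto\check F^x(y)-y$ onto the span of the tents. By Bessel's inequality and Lemma 4(b), the Bayes risk of $\check F$ is at least
$$\frac{c_*\varepsilon^2}{12}\sum_l\frac{a_l}{q_l}\,\mathbb E\int_B|\hat f_l-f_l|^2d\mathbb P_X\ge\frac{c_*b^2}{1728}\,\varepsilon^2.$$
Taking the supremum over $\delta$ completes the proof. □

## Appendix A: Additional proofs

### A.1. Proof of Proposition 1

Constants here may depend on $\beta$, $L$ and the assumed bounds on the eigenvalues. Since $N_\delta$ is nonincreasing, $N_\delta\ge n\delta^2$ implies $\psi_n\ge\delta^2$, and $N_\delta\le n\delta^2$ implies $\psi_n\le\delta^2$. We let $\delta\to0$, with $h=(\delta/L)^{1/\beta}$ and $q=\lceil1/\delta\rceil\asymp h^{-\beta}$.

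*Polynomial decay.* Put $\zeta(t)=t^{-2a}(1\wedge q/t)$, and let $t_*$ solve $\zeta(t_*)=h^2$. Bounding $T$ by $q$ times its largest term, and by the full series, gives $T(m,q)\le C\zeta(m)$. Hence $M\le Ct_*$.

Since $(k/e)^k\le k!\le k^k$, the $k$th product in $N_0$ lies between $(c\zeta(k)/\zeta(t_*))^{k/2}$ and $(C\zeta(k)/\zeta(t_*))^{k/2}$. The ratio $\zeta(k)/\zeta(t_*)$ lies between $(t_*/k)^{2a}$ and $(t_*/k)^{2a+1}$. Maximizing over $k$ gives $\ln N_0\asymp t_*$. Therefore
$$\ln N_\delta\asymp t_*=\min\{h^{-1/a},(q/h^2)^{1/(2a+1)}\}\asymp h^{-1/\max\{a,(2a+1)/(2+\beta)\}}.$$
This gives the first row of Table 1.

*Exponential decay.* Put $t=\ln(1/h)$. Since $T(m,q)\le\sum_{j>m}\lambda_j$, we have $M=O(t)$. Only $O(t)$ eigenvalues are at least $h^2$, and $q/t\to\infty$. Hence
$$\ln N_\delta=\sum_j\ln_+\frac{\sqrt{\lambda_j}}h+O(t)=\frac1{2a}\Big(t-\frac s2\ln t\Big)^2+O(t),$$
where we used $\sum_{j\le Ct}|\ln(j/t)|=O(t)$. Also $\ln(n\delta^2)=\ln n+O(t)$. The two quantities cross at $t=\sqrt{2a\ln n}+\frac s4\ln\ln n+O(1)$, which gives the second row.

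*Finite rank.* Here $M\le\gamma$ and $N_0\asymp h^{-\gamma}$, which gives the third row.

*Proof of (5).* If $\operatorname{tr}\Gamma\le1$, then $\lambda_j\le1/j$ and $T(m,q)\le q/m^2$. By the arithmetic-geometric mean inequality, the $k$th product in $N_0$ is at most $(\sqrt q/(kh))^k\le e^{\sqrt q/h}$. Thus
$$\ln N_\delta\le1+2\sqrt q/h\le C\delta^{-(2+\beta)/(2\beta)},$$
which gives the upper bound.

Conversely, take $k=\lceil\ln n\rceil$ eigenvalues equal to $1/k$, and $\delta=c(\ln n)^{-2\beta/(2+\beta)}$ with $c$ small. For large $n$ we have $q\le k$, and so $N_\delta\ge(\sqrt q/(kh))^k\ge e^k\ge n$. □

### A.2. Proof of Lemma 2

Let $\Phi$ be the standard normal c.d.f. The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$. Put $u=\Phi(z)$, $\alpha=\Phi(\inf I)$ and $w=\mathbb P(\mathcal N(0,1)\in I)$. Then $t_I(z)=\Phi^{-1}(\alpha+wu)$, and concavity gives
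$$t_I'(z)=\frac{w\,\mathcal I(u)}{\mathcal I(\alpha+wu)}\le1.$$

Now let $I$ be bounded, and put $\bar u=u\wedge(1-u)$. The conditioned law has a density $p$, and its c.d.f. and survival function are log-concave. Comparing the derivatives of their logarithms with the chords to the endpoints of $I$ gives
$$p(t_I(z))\ge\bar u\ln(1/\bar u)/|I|.$$
For a standard normal $\xi$, Jensen's inequality applied to $e^{s\xi}$ gives
$$\Phi'(z)=\bar u\,\mathbb E\big[\xi\mid\xi\ge|z|\big]\le\bar u\sqrt{2\ln(1/\bar u)}.$$
Hence $t_I'(z)=\Phi'(z)/p(t_I(z))\le|I|\sqrt{2/\ln2}\le2|I|$.

The second claim is trivial if $\pi(1+z^2)/K>1/2$. Otherwise, with $\vartheta=\arctan z$, we have $\pi/K\le\frac12\cos\vartheta$. So $\cos\ge\frac12\cos\vartheta$ on $\arctan I$, and $|I|\le4\pi(1+z^2)/K$. □
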